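\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf THEOREM}
\newtheorem{lemma}{\bf LEMMA}
\newtheorem{proposition}{\bf PROPOSITION}
\newtheorem{corollary}{\bf COROLLARY}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\hat{P}_n}
\newcommand{\Qn}{\hat{Q}_n}
\newcommand{\Dn}{\hat{D}_n}
\newcommand{\Tn}{\hat{T}_n}

\begin{document}
\title{Tree-Structured Partitions for Testing Independence: A Short Proof of Strong Consistency without Mutual Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof that the tree-structured partition (TSP) test of independence of Gonzalez, Silva, Videla and Orchard is strongly consistent. The original proof rests on two theorems about mutual information estimation, and neither is needed here. Under independence, a chi-square bound on each cell shows that no split pays for its penalty. Under dependence, a single box exhibits the dependence, and a tree of fixed depth detects it because the boundary of a box cuts few cells. The argument covers the whole parameter range of the original theorem under weaker assumptions. It also bounds both error probabilities at finite sample sizes.
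\end{abstract}

\section{Introduction}
Deciding from i.i.d.\ samples whether two random vectors are independent is a basic task in statistics and machine learning. Hoeffding \cite{hoeffding} and Blum, Kiefer and Rosenblatt \cite{bkr} compared the empirical distribution function with the product of its marginals. Gretton and Gy\"{o}rfi \cite{gg} made the comparison on a data-independent partition and obtained strongly consistent $L_1$ and log-likelihood tests. Suzuki \cite{suzuki} studied penalized histogram estimates of mutual information (MI) for the same purpose.

Gonzalez {\em et al.} \cite{gsvo} let the data choose the partition. Their test grows a tree by median splits, prunes it by maximizing a penalized empirical divergence, and compares the divergence of the pruned tree with a threshold. Their main result \cite[Th.~3]{gsvo} is that this test is strongly consistent for every distribution with a density.

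Their proof uses two results of Silva and Narayanan \cite{sn}, which belong to the theory of data-dependent partitions developed in \cite{ln}. The null hypothesis is handled by a concentration inequality for the empirical divergence, uniform over trees \cite[Th.~1]{sn}. The alternative is handled by the almost sure convergence of the statistic to the MI \cite[Th.~3]{sn}. Later applications, such as \cite{castro}, quote the resulting guarantees, and we know of no other proof.

A test needs much less than an estimate of MI. It is enough that the statistic vanishes under independence and stays away from zero otherwise. We prove these two facts directly, each from one deterministic inequality. The only probabilistic step is a union bound over a grid of boxes. We do not count partitions, show that cells shrink, or show that the statistic converges.

The tools are classical. The count of cells cut by a hyperplane is the one used by Lee and Wong \cite{lw} for range searching in Bentley's $k$-$d$ trees \cite{bentley}; see \cite[Sec.~20.3]{dgl} for the related analysis of median-tree classifiers. Detecting dependence on a single box is the idea behind \cite{hoeffding,bkr}, and Pinsker's inequality is applied to the log-likelihood test in \cite{gg}. Comparing a quadratic bound on the divergence with a penalty is familiar from order estimation \cite{cs}. Our contribution is to show that these tools can replace the estimation theory altogether.

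\subsection{Organization of the Paper}
Sections~\ref{sec_pre} and~\ref{sec_tsp} fix the notation and define the test. Section~\ref{sec_main} states three lemmas and the main result (Theorem~\ref{th_main}), whose complete proofs occupy Appendices~\ref{app_box}--\ref{app_main}. Section~\ref{sec_finite} gives finite-length consequences, and Section~\ref{sec_final} concludes.

\section{Preliminaries}
\label{sec_pre}
Let $Z=(X,Y)$ have law $P$ on $\R^p\times\R^q=\R^d$, and let $Q$ be the product of the laws of $X$ and $Y$. The hypotheses are $\mathcal{H}_0:P=Q$ and $\mathcal{H}_1:P\neq Q$. We assume throughout that {\em each of the $d$ coordinates of $Z$ has a continuous distribution function}. This holds whenever $P$ has a density.

Let $Z_1,Z_2,\ldots$ be i.i.d.\ copies of $Z$. Almost surely no two of them agree in any coordinate, and we discard the exceptional event. Write $\Pn$ for the empirical measure of $Z_1,\ldots,Z_n$, and $\Qn$ for the product of its marginals on $\R^p$ and $\R^q$.

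\begin{definition}
A sequence of rules $\phi_n=\phi_n(Z_1,\ldots,Z_n)\in\{0,1\}$ is {\em strongly consistent} if, under $\mathcal{H}_i$ ($i=0,1$), almost surely $\phi_n=i$ for all sufficiently large $n$.
\end{definition}

A {\em box} is a product of $d$ intervals $(s_j,t_j]\cap\R$, which may be empty or unbounded. For a box $B=B^1\times B^2\subset\R^p\times\R^q$, the sets $B'\equiv B^1\times\R^q$ and $B''\equiv\R^p\times B^2$ are also boxes, and
\begin{equation}\label{eq_product}
Q(B)=P(B')P(B''),\qquad \Qn(B)=\Pn(B')\Pn(B'').
\end{equation}

\subsection{The Divergence and Standard Inequalities}
For probability measures $\mu,\nu$ and a finite partition $\pi$, put $D_\pi(\mu\|\nu)\equiv\sum_{A\in\pi}\mu(A)\ln(\mu(A)/\nu(A))$. For any union $U$ of cells of $\pi$, Pinsker's inequality and the chi-square bound \cite[Sec.~2.4]{tsybakov} give
\begin{equation}\label{eq_pinsker}
2\big(\mu(U)-\nu(U)\big)^2\le D_\pi(\mu\|\nu)\le\sum_{A\in\pi}\frac{(\mu(A)-\nu(A))^2}{\nu(A)}.
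\end{equation}
If $S$ is binomial with parameters $(n,\theta)$ and $t>0$, Okamoto's inequality \cite{okamoto} gives\footnote{This is Chernoff's bound combined with $D_\pi(\mu\|\nu)\ge\sum_A(\sqrt{\mu(A)}-\sqrt{\nu(A)})^2$, which follows from $\ln x\ge 2(1-x^{-1/2})$.}
\begin{equation}\label{eq_okamoto}
\mathbb{P}\big(|\sqrt{S/n}-\sqrt{\theta}|>t\big)\le 2e^{-nt^2}.
\end{equation}
Apart from basic measure theory, (\ref{eq_pinsker}) and (\ref{eq_okamoto}) are the only outside results that we use.

\section{The Tree-Structured Test}
\label{sec_tsp}
This section recalls the construction of \cite[Sec.~V]{gsvo}.

\subsection{The Family of Partitions}
The root cell is $\R^d$. A cell with $N$ sample points is split along a coordinate $j$, at the sample median $s$, into its intersections with $\{z_j\le s\}$ and $\{z_j>s\}$. The two children hold $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ points. The coordinates are used in cyclic order, one per level (see Remark~\ref{rem_order} for other orders). Given $b_n\in(0,1)$, a split is made exactly when both children would hold at least $nb_n$ points. The result is the {\em full tree}.

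A {\em pruned tree} $T$ is a subtree of the full tree that contains the root and in which each node has zero or two children. Its leaves form a partition $\pi_T$ of $\R^d$ into boxes, and $|T|$ denotes their number. Every leaf $A$ has $\Pn(A)\ge b_n$, so $|T|\le 1/b_n$. We write
\[
\Dn(T)\equiv D_{\pi_T}(\Pn\|\Qn).
\]

\subsection{Regularized Information Maximization}
Given $\delta_n\in(0,1)$ and $\alpha>0$, put $L_n\equiv\ln(8/(\delta_nb_n))$ and $M_n\equiv(d+1)\ln2+d\ln n$. The penalty is
\begin{equation}\label{eq_penalty}
r_n(k)\equiv\alpha\,\frac{24\sqrt2}{b_n\sqrt n}\sqrt{L_n+kM_n}\qquad(k\ge2),
\end{equation}
with $r_n(1)\equiv0$ as in \cite[Alg.~1 and App.~III]{gsvo}. Let $\Tn$ be any pruned tree that maximizes $\Dn(T)-r_n(|T|)$. Given a threshold $a_n>0$, the test is
\begin{equation}\label{eq_test}
\phi_n\equiv\mathbf{1}\{\Dn(\Tn)\ge a_n\}.
\end{equation}
The theorems of \cite{gsvo} concern $\alpha=1$, while its experiments use smaller values. Measuring the divergence in bits only rescales $\alpha$ and $a_n$.

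\section{Strong Consistency}
\label{sec_main}
We measure the sampling error by the single quantity
\[
h_n\equiv\sup_{B\text{ a box}}\Big|\sqrt{\Pn(B)}-\sqrt{P(B)}\Big|.
\]

\begin{lemma}\label{lem_box}
For all $n\ge1$ and $t>0$,
\[
\mathbb{P}\big(h_n>t+\sqrt{2d/n}\big)\le2(n+1)^{2d}e^{-nt^2}.
\]
\end{lemma}
See Appendix~\ref{app_box} for the proof.

The other two lemmas are deterministic. The first says that under independence each cell contributes only a squared sampling error.

\begin{lemma}\label{lem_null}
If $P=Q$ and $6h_n\le\sqrt{b_n}$, then $\Dn(T)\le81\,|T|\,h_n^2$ for every pruned tree $T$.
\end{lemma}
See Appendix~\ref{app_null} for the proof.

The second says that a discrepancy on any box is visible at a depth that does not grow with $n$.

\begin{lemma}\label{lem_alt}
Let $m\ge1$ be an integer with $\lfloor n/2^{md}\rfloor\ge nb_n$. Then the full tree contains the complete tree $T_m$ of depth $md$, and for every box $B$,
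\[
\sqrt{\Dn(T_m)/2}\ \ge\ \Pn(B)-\Qn(B)-4d\,2^{-m}.
\]
\end{lemma}
See Appendix~\ref{app_alt} for the proof.

Comparing these two bounds with the penalty gives the main result.

\begin{theorem}\label{th_main}
Suppose that $b_n=\Theta(n^{-l})$ with $l\in(0,1/3)$, that $1/\delta_n=\mathcal{O}(e^{n^{1/3}})$, and that $a_n\to0$. Then, for every $\alpha>0$, the test (\ref{eq_test}) is strongly consistent.
\end{theorem}
See Appendix~\ref{app_main} for the proof.

Theorem~3 of \cite{gsvo} is the special case in which $\alpha=1$, $P$ has a density, and $\sum_n\delta_n<\infty$.\footnote{The general criterion \cite[Th.~1]{gsvo} is not needed. It is immediate from its hypotheses: under $\mathcal{H}_0$ the statistic is assumed to be $o(a_n)$, and under $\mathcal{H}_1$ the assumed consistency on the regret makes it converge to the positive MI while $a_n\to0$.} The same proof allows much smaller penalties and cells.

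\begin{corollary}\label{cor_bic}
Suppose that $a_n\to0$, $b_n\to0$ and $nb_n/\ln n\to\infty$. Replace (\ref{eq_penalty}) by any penalty such that $r_n(1)=0$, $r_n(k)\to0$ for each fixed $k$, and, for large $n$,
\[
r_n(k)\ge81(2d+3)\,\frac{k\ln n}{n}\qquad(2\le k\le1/b_n).
\]
Then the test is strongly consistent.
\end{corollary}
See Appendix~\ref{app_bic} for the proof.

\begin{remark}\label{rem_order}
The order of the coordinates is left implicit in \cite{gsvo}, which refers to \cite{sn} for the construction. Some condition on it is necessary, because dependence carried only by a coordinate that is never split cannot be seen. Our results hold for any rule, even a data-dependent one, that uses every coordinate within each $w$ consecutive splits of every path, for a fixed $w$. The only change is to take $T_m$ of depth $mw$, as explained at the end of Appendix~\ref{app_alt}.
\end{remark}

\begin{remark}
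Theorem~\ref{th_main} also holds if (\ref{eq_penalty}) is used at $k=1$. Subtracting $r_n(1)$ from the penalty does not change $\Tn$. For $2\le k\le1/b_n$ we have $L_n+kM_n=\mathcal{O}(n^{1/3})$, so for some $c>0$,
\[
r_n(k)-r_n(1)\ge\frac{\alpha}{\sqrt n}\cdot\frac{(k-1)M_n}{2\sqrt{L_n+kM_n}}\ge c\,k\,n^{-2/3}.
\]
Hence Corollary~\ref{cor_bic} applies to the shifted penalty.
\end{remark}

\section{Finite-Length Results}
\label{sec_finite}
The proof of Theorem~\ref{th_main} is quantitative. Let $\mathcal{T}_0\equiv\sup\{n:|\Tn|>1\}$, with $\sup\emptyset=0$, be the last time at which the partition is nontrivial. The constants in this section may depend on $d$, $\alpha$ and the sequences $(a_n),(b_n),(\delta_n)$, but not on $P$.

\begin{theorem}\label{th_finite}
Assume the hypotheses of Theorem~\ref{th_main}, and put $\epsilon_n\equiv2(n+1)^{2d}e^{-\sqrt n}$.

{\bf i)} There are constants $n_0$ and $K$ such that, under $\mathcal{H}_0$,
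\[
\mathbb{P}(\phi_n=1)\le\mathbb{P}(|\Tn|>1)\le\epsilon_n\quad(n\ge n_0),
\qquad
\mathbb{P}(\mathcal{T}_0\ge N)\le Ke^{-\sqrt N/2}\quad(N\ge1).
\]

{\bf ii)} For every $\gamma>0$ there is $n_1(\gamma)$ such that, if $P(B)-Q(B)\ge\gamma$ for some box $B$, then $\mathbb{P}(\phi_n=0)\le\epsilon_n$ for all $n\ge n_1(\gamma)$.
\end{theorem}
See Appendix~\ref{app_finite} for the proof.

Lemma~\ref{lem_box} also gives the oracle inequality \cite[Th.~2(ii)]{gsvo}. We state it with the terms common to its two sides cancelled.

\begin{proposition}\label{pro_oracle}
Under the hypotheses of Theorem~\ref{th_main}, with probability tending to one uniformly in $P$,
\[
\Dn(\Tn)\ge\max_{T\text{ pruned}}\big[D_{\pi_T}(P\|Q)-2r_n(|T|)\big].
\]
\end{proposition}
See Appendix~\ref{app_oracle} for the proof.

\subsection{Remarks about Theorem~\ref{th_finite}}
{\bf 1:} Part i) shows that under independence the partition collapses to one cell, with high probability and also eventually almost surely. These are the conclusions of \cite[Th.~2(i) and Lemma~3]{gsvo}.

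{\bf 2:} Part i) improves the order $e^{-N^{1/3}}$ stated for the tail of $\mathcal{T}_0$ in \cite[Th.~4]{gsvo}. The proof there treats $\sum_{n\ge N}e^{-n^{1/3}}$ as a constant multiple of $e^{-N^{1/3}}$, whereas this sum is asymptotic to $3N^{2/3}e^{-N^{1/3}}$. Part i) confirms that the stated order is nevertheless valid.

\section{Summary and Discussion}
\label{sec_final}
The consistency of the TSP test comes from a gap between two scales. Under independence, a tree with $k$ leaves has empirical divergence $\mathcal{O}(k\ln n/n)$. Under dependence, a tree with a fixed number of leaves has empirical divergence bounded away from zero. Any penalty between these scales separates the hypotheses.

\subsection{Limitations}
We have not optimized the constants, and they are too large to guide the choice of $\alpha$ in practice. Two further statements of \cite{gsvo} play no part in our argument and are not reproved: the convergence of the statistic to the MI \cite[Lemma~2(i)]{gsvo}, and the bound $\delta_n$ on the level at every sample size \cite[Prop.~2]{gsvo}.

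\appendices

\section{Proof of Lemma~\ref{lem_box}}
\label{app_box}
\begin{IEEEproof}
By continuity of the marginals, each axis can be divided into $n$ intervals of marginal probability $1/n$. Their endpoints, including $\pm\infty$, define at most $(n+1)^{2d}$ {\em grid boxes}. By (\ref{eq_okamoto}) and the union bound, outside an event of probability at most $2(n+1)^{2d}e^{-nt^2}$, every grid box $G$ satisfies $|\Pn(G)^{1/2}-P(G)^{1/2}|\le t$. Assume that this holds.

Given a nonempty box $B$, round its $2d$ endpoints inward and outward to the grid. This gives grid boxes $B^-\subset B\subset B^+$, the first possibly empty, with $P(B^+)-P(B^-)\le2d/n$. Then
\[
\sqrt{P(B^-)}-t\le\sqrt{\Pn(B)}\le\sqrt{P(B^+)}+t.
\]
Since $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, both $\sqrt{P(B^\pm)}$ are within $\sqrt{2d/n}$ of $\sqrt{P(B)}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem_null}}
\label{app_null}
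\begin{IEEEproof}
For a leaf $A$, put $x=\Pn(A)^{1/2}\ge\sqrt{b_n}$ and $y=\Qn(A)^{1/2}$. All factors in (\ref{eq_product}) lie in $[0,1]$, so $|y-\sqrt{Q(A)}|\le2h_n$. Also $|x-\sqrt{P(A)}|\le h_n$ and $P(A)=Q(A)$. Hence $|x-y|\le3h_n\le x/2$, and in particular $x\le2y$. Therefore
\[
\frac{(\Pn(A)-\Qn(A))^2}{\Qn(A)}=(x-y)^2\Big(1+\frac xy\Big)^2\le81h_n^2.
\]
Sum over the leaves and apply the upper bound in (\ref{eq_pinsker}).
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem_alt}}
\label{app_alt}
\begin{IEEEproof}
By induction, a cell at depth $i$ holds between $\lfloor n/2^i\rfloor$ and $\lceil n/2^i\rceil$ points. Since $\lfloor n/2^{md}\rfloor\ge nb_n>0$, all splits down to depth $md$ are made, and each leaf of $T_m$ has $\Pn$-mass at most $2\cdot2^{-md}$.

Say that a half-space $H=\{z_j\le t\}$ {\em cuts} a cell if the cell meets both $H$ and $H^c$. The parent of a cut cell is cut. A split along coordinate $j$ at a value $s$ produces at most one cut child, because the left child lies in $H$ if $s\le t$ and the right child lies in $H^c$ if $s\ge t$. So the number of cut cells at most doubles at each level, and it does not grow at the $m$ levels that use coordinate $j$. Thus $H$ cuts at most a fraction $2^{-m}$ of the $2^{md}$ leaves, and these have total $\Pn$-mass at most $2\cdot2^{-m}$.

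Let $U$ be the union of the leaves contained in $B$. The box $B$ is an intersection of at most $2d$ sets of the form $H$ or $H^c$. A leaf that meets $B$ without being contained in it is cut by one of these half-spaces. Hence
\[
\Pn(U)\ge\Pn(B)-4d\,2^{-m},\qquad\text{while}\qquad\Qn(U)\le\Qn(B)
\]
because $U\subset B$. Subtract and apply the lower bound in (\ref{eq_pinsker}).
\end{IEEEproof}

For the rules of Remark~\ref{rem_order}, replace the depth $md$ by $mw$ and descend the tree by fair coin tosses. The path meets at least $m$ splits along coordinate $j$. At each of them it enters a cut child with conditional probability at most $1/2$. So $H$ again cuts at most a fraction $2^{-m}$ of the leaves, and the rest of the proof is unchanged.

\section{Proof of Theorem~\ref{th_main}}
\label{app_main}
\begin{IEEEproof}
Let $E_n\equiv\{h_n\le2n^{-1/4}\}$. Lemma~\ref{lem_box} with $t=n^{-1/4}$ gives
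\begin{equation}\label{eq_event}
\mathbb{P}(E_n^c)\le2(n+1)^{2d}e^{-\sqrt n}\qquad(n\ge4d^2).
\end{equation}
This is summable. By the Borel--Cantelli lemma, it suffices to show that for large $n$ the test is correct on $E_n$.

{\em Under $\mathcal{H}_0$.} Let $T$ be a pruned tree with $k\ge2$ leaves. Since $L_n\ge0$, $M_n\ge1$ and $k\le1/b_n$,
\[
r_n(k)\ge\frac{\alpha\sqrt k}{b_n\sqrt n}\ge\frac{\alpha k}{\sqrt{nb_n}}.
\]
For large $n$ we have $12n^{-1/4}\le\sqrt{b_n}<\alpha/324$. On $E_n$, Lemma~\ref{lem_null} then gives
\[
\Dn(T)\le\frac{324\,k}{\sqrt n}<r_n(k).
\]
Every nontrivial tree thus has a negative penalized score, while the root alone has score zero. Hence $|\Tn|=1$, $\Dn(\Tn)=0<a_n$, and $\phi_n=0$.

{\em Under $\mathcal{H}_1$.} Boxes determine a probability measure, so $P$ and $Q$ differ on some box. That box belongs to a finite partition of $\R^d$ into boxes, over which $P-Q$ sums to zero. Hence $P(B)-Q(B)\ge\gamma$ for some box $B$ and some $\gamma>0$. Fix $m$ with $4d\,2^{-m}\le\gamma/4$.

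On every box, $\Pn$ and $P$ differ by at most $2h_n$. By (\ref{eq_product}), on $E_n$ and for large $n$,
\[
\Pn(B)-\Qn(B)\ge\gamma-6h_n\ge3\gamma/4.
\]
Since $b_n\to0$, Lemma~\ref{lem_alt} applies for large $n$ and gives $\Dn(T_m)\ge\gamma^2/2$. As $\Tn$ maximizes the penalized score and the penalty is nonnegative,
\[
\Dn(\Tn)\ge\Dn(T_m)-r_n(|T_m|)\ge\gamma^2/2-r_n(2^{md}).
\]
Now $m$ is fixed and $L_n=\mathcal{O}(n^{1/3})$, so $r_n(2^{md})=\mathcal{O}(n^{l-1/3})\to0$. Since also $a_n\to0$, we get $\phi_n=1$ on $E_n$ for large $n$.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor_bic}}
\label{app_bic}
\begin{IEEEproof}
Take $t^2=(2d+2)\ln n/n$ in Lemma~\ref{lem_box}. The resulting bound is $\mathcal{O}(n^{-2})$, so almost surely $h_n^2<(2d+3)\ln n/n$ for large $n$. In particular, $6h_n\le\sqrt{b_n}$ eventually. Under $\mathcal{H}_0$, Lemma~\ref{lem_null} then gives $\Dn(T)<r_n(|T|)$ for every nontrivial $T$, so $\phi_n=0$. Under $\mathcal{H}_1$, the argument of Appendix~\ref{app_main} uses only that the penalty is nonnegative and that $h_n$, $b_n$, $a_n$ and $r_n(2^{md})$ tend to zero.
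\end{IEEEproof}

\section{Proof of Theorem~\ref{th_finite}}
\label{app_finite}
\begin{IEEEproof}
In Appendix~\ref{app_main}, the meaning of ``large $n$'' does not depend on $P$ under $\mathcal{H}_0$, and depends on $P$ only through $\gamma$ under $\mathcal{H}_1$. The bounds by $\epsilon_n$ therefore follow from (\ref{eq_event}). For $N\ge n_0$,
\[
\mathbb{P}(\mathcal{T}_0\ge N)\le\sum_{n\ge N}\epsilon_n\le e^{-\sqrt N/2}\sum_{n\ge1}2(n+1)^{2d}e^{-\sqrt n/2}.
\]
The last series converges. Take $K$ to be the larger of its sum and $e^{\sqrt{n_0}/2}$, which also covers $N<n_0$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pro_oracle}}
\label{app_oracle}
\begin{IEEEproof}
By Lemma~\ref{lem_box}, $h_n\le2n^{l/4-1/2}$ with probability tending to one uniformly in $P$. On this event $\eta\equiv h_n/\sqrt{b_n}=\mathcal{O}(n^{3l/4-1/2})$, and we take $n$ large enough that $\eta\le1/2$.

If a box $C$ has $\Pn(C)\ge b_n$, then $\rho=(P(C)/\Pn(C))^{1/2}$ satisfies $|\rho-1|\le\eta$. Hence $|\rho^2-1|\le3\eta$ and $|\ln\rho^2|\le4\eta$. For a leaf $A$ of a pruned tree $T$, apply this to $A$, $A'$ and $A''$. With $g(A)\equiv\ln(\Pn(A)/\Qn(A))$, we obtain
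\[
|P(A)-\Pn(A)|\le3\eta\,\Pn(A),\qquad\Big|\ln\frac{P(A)}{Q(A)}-g(A)\Big|\le12\eta.
\]
Moreover $|g(A)|\le\ln(1/b_n)$, because $\Pn(A)^2\le\Qn(A)\le1$. Summing over the leaves gives
\[
|D_{\pi_T}(P\|Q)-\Dn(T)|\le12\eta+\sum_{A\in\pi_T}|P(A)-\Pn(A)|\,|g(A)|\le\big(12+3\ln(1/b_n)\big)\eta.
\]
The right side is $o(n^{l-1/2})$. For large $n$ it is therefore at most $\alpha/(b_n\sqrt n)\le r_n(|T|)$ whenever $|T|\ge2$. For $|T|=1$ both divergences vanish. Hence, for every pruned tree $T$,
\[
\Dn(\Tn)\ge\Dn(T)-r_n(|T|)\ge D_{\pi_T}(P\|Q)-2r_n(|T|).
\]
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{hoeffding} W.~Hoeffding, ``A non-parametric test of independence,'' {\em Ann. Math. Statist.}, vol.~19, pp.~546--557, 1948.
\bibitem{bkr} J.~R. Blum, J.~Kiefer, and M.~Rosenblatt, ``Distribution free tests of independence based on the sample distribution function,'' {\em Ann. Math. Statist.}, vol.~32, pp.~485--498, 1961.
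\bibitem{gg} A.~Gretton and L.~Gy\"{o}rfi, ``Consistent nonparametric tests of independence,'' {\em J. Mach. Learn. Res.}, vol.~11, pp.~1391--1423, 2010.
\bibitem{suzuki} J.~Suzuki, ``An estimator of mutual information and its application to independence testing,'' {\em Entropy}, vol.~18, no.~4, art.~109, 2016.
\bibitem{gsvo} M.~E. Gonzalez, J.~F. Silva, M.~Videla, and M.~E. Orchard, ``Data-driven representations for testing independence: Modeling, analysis and connection with mutual information estimation,'' arXiv:2110.14122, 2021.
\bibitem{sn} J.~F. Silva and S.~Narayanan, ``Complexity-regularized tree-structured partition for mutual information estimation,'' {\em IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp.~1940--1952, 2012.
\bibitem{ln} G.~Lugosi and A.~Nobel, ``Consistency of data-driven histogram methods for density estimation and classification,'' {\em Ann. Statist.}, vol.~24, pp.~687--706, 1996.
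\bibitem{castro} B.~Castro, C.~Ram\'irez, S.~Espinosa, J.~F. Silva, M.~E. Orchard, and H.~Rozas, ``A novel information-driven strategy for optimal regression assessment,'' arXiv:2510.14222, 2025.
\bibitem{lw} D.~T. Lee and C.~K. Wong, ``Worst-case analysis for region and partial region searches in multidimensional binary search trees and balanced quad trees,'' {\em Acta Informatica}, vol.~9, pp.~23--29, 1977.
\bibitem{bentley} J.~L. Bentley, ``Multidimensional binary search trees used for associative searching,'' {\em Commun. ACM}, vol.~18, pp.~509--517, 1975.
\bibitem{dgl} L.~Devroye, L.~Gy\"{o}rfi, and G.~Lugosi, {\em A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{cs} I.~Csisz\'ar and P.~C. Shields, ``The consistency of the BIC Markov order estimator,'' {\em Ann. Statist.}, vol.~28, pp.~1601--1619, 2000.
\bibitem{tsybakov} A.~B. Tsybakov, {\em Introduction to Nonparametric Estimation}. Springer, 2009.
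\bibitem{okamoto} M.~Okamoto, ``Some inequalities relating to the partial sum of binomial probabilities,'' {\em Ann. Inst. Statist. Math.}, vol.~10, pp.~29--35, 1959.
\end{thebibliography}

\end{document}
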